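# Strategic Classification with Small Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

When users can move their features a Euclidean distance $\alpha$ to gain a positive prediction, some decision boundaries cannot be implemented. Trachtenberg and Rosenfeld showed that this costs accuracy: on alternately labeled integers, no classifier exceeds $1/2+O(1/\alpha)$. We determine how far their example can be improved. Over distributions on $\mathbb R^d$ whose classes are at least $\gamma\le\alpha$ apart, the worst-case error of the best classifier is $\frac12\exp(-\Theta(d\gamma^2/\alpha^2))$, with absolute constants, for every $d\ge6$. Their bound therefore improves to $1/2+O(1/\alpha^2)$, and no dimension allows a better rate. The formula also limits the loss of universality. A margin that is a large constant times $\alpha/\sqrt d$ permits nearly perfect accuracy on every distribution. At a small constant times $\alpha/\sqrt d$, some distributions hold every classifier near chance.

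## 1 Introduction

Strategic classification models a learner whose users see the deployed classifier and alter their features, at a cost, in order to be accepted [4, 9]. With the $\ell_2$ cost and budget $\alpha$, the successful users are those within distance $\alpha$ of an accepted point. Whatever model is deployed, its effective positive region is a union of balls of radius $\alpha$.

Trachtenberg and Rosenfeld [18] deduced that no model class can approximate every decision boundary in this setting (their Cor. 2). They gave two constructions showing the resulting loss of accuracy. The first encloses each positive point in a tiny simplex of negative points, which forces error $1/(d+2)$ (their Prop. 5). The second labels the integers alternately, which limits accuracy to $1/2+1/\lfloor2\alpha+1\rfloor$ (their Prop. 6).

Both constructions place the classes close together. This is necessary, since nothing is lost when the distance $\gamma$ between the classes exceeds $\alpha$. We ask how large the loss can be for given $\gamma/\alpha$ and $d$. Because the learner's building blocks have radius $\alpha$, one might expect good accuracy to require a margin of order $\alpha$.

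The correct scale is $\alpha/\sqrt d$. For all $d\ge6$ and $0<\gamma\le\alpha$, we prove

$$
\sup_{D\text{ of margin }\gamma}\ \inf_h\ \Pr_D[h\text{ errs after manipulation}]
=\tfrac12\exp\big(-\Theta(d\gamma^2/\alpha^2)\big).
$$

Below this scale, the worst-case advantage over guessing is $\Theta(d\gamma^2/\alpha^2)$. Above it, the worst-case error is $(1-\gamma^2/4\alpha^2)^{d/2}$, up to factors polynomial in $d\gamma^2/\alpha^2$.

The analysis proceeds from points to classifiers to classes. For points, we show that a fixed "anchor" lets the learner separate the classes perfectly in a shell around it. In high dimension this shell holds most of the volume it encloses. For classifiers, we bound the volume near an effective boundary. For the class of all effective classifiers, we show that information on a net of spacing $\rho$ locates the boundary to within $O(\rho^2/\alpha)$.

Our main construction combines the last two facts. It is a balanced distribution of many small, randomly oriented pairs of oppositely labeled balls. It contains more independent choices than any effective boundary can follow.

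## 2 Related work

The closest work is [18], whose approximation bounds we sharpen. Much of the theory of strategic classification concerns sample complexity [5, 17]. For non-linear models, Filmus et al. [7] show that strategic behavior can destroy learnability, and that geometric definability preserves it. Geary et al. [8] develop training methods. We study the error that remains with unlimited data and an unrestricted model class, for which we know of no earlier matching bounds in terms of margin and dimension.

Our tools have classical sources. Covering space with randomly placed balls goes back to Rogers [13] and is also used in hashing [1]. Our volume bound is a local form of the Kneser–Stachó inequality for parallel sets [11, 15], a subject developed further by Jog [10] and Nayar [12]. Our entropy bound has the exponent found by Dudley [6] and Bronshtein [3] for convex bodies. We prove both bounds because we need their dependence on $d$. The hard distribution is in the spirit of discrepancy bounds for convex sets [2, 14, 16], where random point sets are nearly optimal except in the lowest dimensions.

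## 3 Preliminaries

We use the setting of [18], with features $x\in\mathbb R^d$, labels $y\in\{0,1\}$ and cost $\|x-x'\|_2$. Let $H^*$ be the class of all classifiers $h$ with closed accepted set $A=h^{-1}(1)$. These are exactly the thresholds of continuous score functions. The *effective classifier* and the *strategic error* are

$$
h_\Delta(x)=\mathbb 1\{\operatorname{dist}(x,A)\le\alpha\},\qquad
\operatorname{err}_D(h)=\Pr_D[h_\Delta(x)\ne y].
$$

All classifiers are deterministic and known to the users. We write $B_r(x)$ for a closed ball, $B_r=B_r(0)$, and $|\cdot|$ for volume or cardinality. The letters $c,C$ denote positive absolute constants that may change between lines.

**Margin.** A distribution has *margin* $\gamma$ if the supports of its two class-conditional distributions are at distance at least $\gamma$. No linear separability is assumed. Without manipulation, such a distribution is classified perfectly by accepting the positive support. The same classifier is perfect under manipulation when $\gamma>\alpha$, so we assume $\gamma\le\alpha$.

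**The worst-case gap.** Put

$$
\beta=\gamma/\alpha\in(0,1],\qquad q=(1-\beta^2/4)^{d/2},\qquad
\mathcal E_d(\beta)=\sup_D\inf_{h\in H^*}\operatorname{err}_D(h),
$$

where $D$ ranges over distributions on $\mathbb R^d\times\{0,1\}$ with margin $\gamma$. By scaling, the supremum depends on $\gamma$ and $\alpha$ only through $\beta$. Note that

$$
d\beta^2/8\le\ln(1/q)\le d\beta^2/6. \tag{1}
$$

## 4 Underlying mechanisms

### 4.1 Anchors and midpoints

Let $P$ be a closed set of users whom we wish to accept, and let $\Pi$ be a locally finite set of *anchors*. The *midpoint classifier* has accepted set

$$
\big\{(x+p)/2:\ x\in P,\ p\in\Pi,\ \|x-p\|\le2\alpha\big\}.
$$

This is a locally finite union of compact sets, so it is closed.

**Observation 1.** *The midpoint classifier has the following properties.*

1. *If $x\in P$ and $\operatorname{dist}(x,\Pi)\le2\alpha$, then $h_\Delta(x)=1$.*
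2. *If $\operatorname{dist}(z,P)\ge\gamma$ and $h_\Delta(z)=1$, then $\operatorname{dist}(z,\Pi)\le\sqrt{4\alpha^2-\gamma^2}$.*

The first property is immediate. For the second, suppose $z$ reaches the accepted point $a=(x+p)/2$. The parallelogram law gives

$$
\|z-p\|^2+\|z-x\|^2=2\|z-a\|^2+2\|x-a\|^2\le4\alpha^2 .
$$

Thus every user whose distance to $\Pi$ lies in $(\sqrt{4\alpha^2-\gamma^2},\,2\alpha]$ is classified correctly, however intricate $P$ is. The balls with these two radii have volume ratio $q$.

### 4.2 Thin bands

Let $\mathcal F$ be the set of functions $f=\operatorname{dist}(\cdot,A)$ with $A$ nonempty and closed. Effective boundaries lie in level sets of such functions. These level sets cannot be packed densely.

**Proposition 1.** *For $f\in\mathcal F$, $s,t>0$ and any ball $B$ of radius $r$,*

$$
\big|\{x\in B:|f(x)-s|\le t\}\big|\le\frac{33\,d\,t}{\min(r,s)}\,|B|.
$$

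The idea is to slide the band toward $A$, which produces many disjoint copies of comparable volume. The proof is in Appendix A.1.

## 5 Class-level analysis

### 5.1 Complexity of the unrestricted class

A detour of size $\rho$ at the middle of a unit segment lengthens it by only $O(\rho^2)$. The values of $f$ on a $\rho$-net near the level $1/2$ therefore determine the level set $\{f=1\}$ to within $O(\rho^2)$. Repeating this at levels $1/4,1/8,\dots$ gives the following bound, proved in Appendix A.2.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ with the following property. For $d\ge2$ and $0<\rho\le1/96$, the set $\mathcal F$ can be partitioned into at most $\exp(C_0^d\rho^{1-d})$ cells such that, whenever $f$ and $f'$ share a cell,*

$$
B_2\cap\big(\{f\le1\}\,\triangle\,\{f'\le1\}\big)\subseteq\{|f-1|\le96\rho^2\}.
$$

### 5.2 Approximation gaps

Our main example improves the exponent of [18, Prop. 6] in every dimension $d\ge2$. On the line, that exponent is optimal (Appendix B.1).

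**Theorem 1.** *For every $d\ge2$ and $\beta\in(0,1]$, there is a distribution with margin $\gamma$, equally likely labels and a bounded density, on which every classifier has strategic accuracy at most*

$$
\frac12+C\cdot
\begin{cases}
d\beta^2 & d\ge6,\\
\beta^2\ln(2/\beta) & d=5,\\
\beta^{(d+3)/4} & 2\le d\le4.
\end{cases}
$$

For intuition, take $\alpha=1$. We scatter about $(6\gamma)^{-d}$ pairs of oppositely labeled balls in $B_1$ and orient each pair by a coin flip. When $\rho$ is a large constant times $\gamma$, a cell of Prop. 2 carries far less information than the coin flips. Within a cell, the learner controls only a band of width $O(\gamma^2)$, whose mass is $O(d\gamma^2)$ by Prop. 1. The proof is in Appendix A.3.

For larger margins, we replace the simplex of [18, Prop. 5] by a sphere.

**Proposition 3.** *For all $d\ge1$ and $\beta\in(0,1]$, we have $\mathcal E_d(\beta)\ge c\,q/(1+\beta\sqrt d)$.*

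Random anchors show that little room is left for harder examples.

**Theorem 2.** *For all $d\ge1$ and $\beta\in(0,1]$,*

$$
\mathcal E_d(\beta)\le\min\Big\{\tfrac12q^{1/4},\ \ q\max\big(1,\ln(1/q)\big)\Big\}.
$$

Together these bounds give our main result. The proofs are in Appendices A.4–A.6.

**Corollary 1.** *Let $\beta\in(0,1]$.*

1. *For $d\ge6$, $\ \frac12e^{-Cd\beta^2}\le\mathcal E_d(\beta)\le\frac12e^{-d\beta^2/32}$.*
2. *For all $d$, $\ \ln\mathcal E_d(\beta)=\frac d2\ln(1-\beta^2/4)+O\big(\ln(2+d\beta^2)\big)$.*
3. *$\sup_d\mathcal E_d(\beta)=\frac12-\Theta(\beta^2)$.*

The alternating integers have margin $1$. By part 3, the lowest optimal accuracy at that margin, over all dimensions, is $1/2+\Theta(1/\alpha^2)$.

### 5.3 Universality

Call $H$ *universal* if it consists of the classifiers $\mathbb 1\{\phi\ge0\}$, where $\phi$ ranges over a family of continuous scores that is dense in $C(K)$ for every compact $K$. Polynomials and ReLU networks of unrestricted size are examples.

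**Proposition 4.** *If $H$ is universal, then $\inf_{h\in H}\operatorname{err}_D(h)=\inf_{h\in H^*}\operatorname{err}_D(h)$ for every $D$.*

The proof is in Appendix A.7. By Theorem 2 and (1), a universal class attains strategic error below $\varepsilon\in(0,1)$ on every distribution with

$$
\gamma\ge\alpha\sqrt{32\ln(1/\varepsilon)/d}.
$$

Taking $\varepsilon=1/m$ shows that it strategically interpolates any $m$ training points with that margin. The boundaries ruled out in [18] remain impossible to represent. At this margin, however, the disagreement can always be placed on a set of small probability.

## 6 Discussion

The worst-case cost of strategic behavior is governed by $d\gamma^2/\alpha^2$. Planar examples give a pessimistic picture of high dimensions, where the learner can tolerate a budget of order $\sqrt d$ times the margin.

Two questions remain open. First, our bounds do not determine the small-margin exponent for $d=2,3,4$, and they differ by a logarithm for $d=5$. Second, Theorem 2 may use exponentially many anchors. Appendix B.2 gives an efficient version at margin of order $\alpha d^{-1/4}$. We do not know an efficient version at margin of order $\alpha d^{-1/2}$.

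## Appendix A: Proofs

Throughout the appendices we scale so that $\alpha=1$, and hence $\beta=\gamma$. Every $f\in\mathcal F$ is 1-Lipschitz.

### A.1 Proof of Proposition 1

Let $\ell=\min(r,s)$ and let $S$ be the set in the statement. We may assume $t\le\ell$. For $0\le\lambda<1$, define the compact set

$$
S_\lambda=\{(1-\lambda)x+\lambda a:\ x\in S,\ a\in A,\ \|x-a\|=f(x)\}.
$$

Take two such pairs $(x,a)$ and $(x',a')$. Adding $\|x-a\|^2\le\|x-a'\|^2$ and $\|x'-a'\|^2\le\|x'-a\|^2$ gives $\langle x-x',a-a'\rangle\ge0$. Hence

$$
\|(1-\lambda)(x-x')+\lambda(a-a')\|\ge(1-\lambda)\|x-x'\|.
$$

So $S$ is the image of $S_\lambda$ under a $(1-\lambda)^{-1}$-Lipschitz map, and $|S_\lambda|\ge(1-\lambda)^d|S|$. Also, $f((1-\lambda)x+\lambda a)=(1-\lambda)f(x)$.

Set $\lambda_k=3kt/s$ for the integers $0\le k\le\ell/(6dt)$. Then $\lambda_k\le\ell/(2ds)\le1/(2d)$, so $|S_{\lambda_k}|\ge|S|/2$. On $S_{\lambda_k}$ we have $|f-(s-3kt)|\le t$, so these sets are disjoint. Each point has moved by at most $2s\lambda_k\le r/d$, so they all lie in a ball of volume at most $e|B|$. There are at least $\ell/(6dt)$ of them. Therefore $|S|\le12e\,dt|B|/\ell$, and $12e<33$. ∎

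### A.2 Proof of Proposition 2

For $k\ge0$, put

$$
s_k=2^{-k},\qquad \rho_k=4^k\rho,\qquad \varepsilon_k=\rho_k^2/s_k,\qquad \Omega_k=B_{4-2s_k},
$$

$$
I_k=[s_k-3\rho_k,\ s_k+3\rho_k],\qquad J_k=[s_k-4\rho_k,\ s_k+4\rho_k].
$$

Let $K$ be the largest index with $\rho_K\le s_K/12$. Then $K\ge1$ and $\rho_K>s_K/96$. Also $\varepsilon_k\le\rho_k/12$ for $k\le K$.

Write $[v]_I$ for the point of the interval $I$ nearest to $v$. Fix a maximal $\rho_k$-separated set $M_k\subset\Omega_k$, and define the *level-$k$ code* of $f$ by

$$
c_k(f)=\Big(\big\lfloor [f(m)]_{I_k}/\varepsilon_k\big\rfloor\Big)_{m\in M_k}.
$$

The cells of the partition are the sets on which $c_1$ is constant.

**Step 1: each code controls the previous level.** We claim that if $1\le k\le K$ and $c_k(f)=c_k(f')$, then

$$
\big|[f(x)]_{J_{k-1}}-[f'(x)]_{J_{k-1}}\big|\le3\varepsilon_k\qquad\text{for all }x\in\Omega_{k-1}. \tag{2}
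$$

Note that $J_{k-1}=[2s_k-\rho_k,\,2s_k+\rho_k]$, and let $v=[f(x)]_{J_{k-1}}$. By symmetry, it suffices to show $[f'(x)]_{J_{k-1}}\le v+3\varepsilon_k$. If $f(x)>v$, then $v$ is the upper endpoint and there is nothing to prove. So assume $f(x)\le v$. We show that $f'(x)\le v+3\varepsilon_k$.

Let $a$ be a nearest point to $x$ in the set defining $f$. The midpoint $(x+a)/2$ is within $v/2\le2s_k$ of $x$, so it lies in $\Omega_k$. Choose $m\in M_k$ within $\rho_k$ of it. Each of $\|m-x\|$ and $\|m-a\|$ is at most $v/2+\rho_k$. By Cauchy–Schwarz, the parallelogram law and $v\ge s_k$,

$$
\|m-x\|+\|m-a\|\le\sqrt{v^2+4\rho_k^2}\le v+2\varepsilon_k. \tag{3}
$$

We have $f(m)\le\|m-a\|\le s_k+\frac32\rho_k$. Equality of the codes gives

$$
[f'(m)]_{I_k}<[f(m)]_{I_k}+\varepsilon_k<s_k+3\rho_k .
$$

So $f'(m)$ is not above $I_k$, and $f'(m)\le[f'(m)]_{I_k}$. It follows that

$$
f'(x)\le\|x-m\|+f'(m)\le\|x-m\|+\max\{\|m-a\|,\ s_k-3\rho_k\}+\varepsilon_k .
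$$

If the first term attains the maximum, (3) bounds the right side by $v+3\varepsilon_k$. Otherwise the right side is at most $v/2+s_k-2\rho_k+\varepsilon_k\le v+\varepsilon_k$, since $s_k\le v/2+\rho_k/2$. This proves (2).

**Step 2: the cells have the stated property.** For $k=1$ we have $\Omega_0=B_2$, $J_0=[1-4\rho,1+4\rho]$ and $3\varepsilon_1=96\rho^2\le\rho$. Suppose $x\in B_2$ and exactly one of $f(x),f'(x)$ is at most $1$. Then (2) places $[f(x)]_{J_0}$ within $96\rho^2$ of $1$. Such a value is interior to $J_0$, so it equals $f(x)$.

**Step 3: counting codes.** Put $N_k=(\rho_k/s_k)(10/\rho_k)^d$. For $k\le K$, the balls of radius $\rho_k/2$ around the points of $M_k$ have disjoint interiors and lie in $B_5$. Thus $|M_k|\le(10/\rho_k)^d$. If $f(m)\in J_k$, the ball around $m$ lies in $\{|f-s_k|\le5\rho_k\}$. Prop. 1 then gives

$$
|\{m\in M_k:f(m)\in J_k\}|\le165\,dN_k. \tag{4}
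$$

The code $c_K$ has at most $96N_K$ entries. Each takes at most $6\rho_K/\varepsilon_K+2\le578$ values.

Now let $2\le k\le K$. Fix a value of $c_k$ and one function $f$ with that value. Let $f'$ be any other such function, and let $m\in M_{k-1}$. By (2), the values $[f(m)]_{I_{k-1}}$ and $[f'(m)]_{I_{k-1}}$ differ by at most $3\varepsilon_k=96\varepsilon_{k-1}$. This leaves at most $193$ possibilities for the entry of $c_{k-1}(f')$ at $m$.

If $f(m)\notin J_{k-1}$, there is only one possibility. Indeed, $3\varepsilon_k\le\rho_{k-1}$, so by (2) both values equal the same endpoint of $I_{k-1}$. By (4), each value of $c_k$ is therefore compatible with at most $193^{165dN_{k-1}}$ values of $c_{k-1}$.

The logarithm of the number of values of $c_1$ is thus at most

$$
Cd\sum_{k=1}^KN_k=Cd\,10^d\rho^{1-d}\sum_{k=1}^K(8/4^d)^k\le C_0^d\rho^{1-d},
$$

where we used $8/4^d\le1/2$. ∎

### A.3 Proof of Theorem 1

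We use the following consequence of Bernstein's inequality [19, Lemma 19.33]. Let $Z_1,\dots,Z_n$ be i.i.d. Let $\Phi$ be a finite family of measurable functions with $|\varphi|\le M$ and $\mathbb E\varphi^2\le V$. If $\ln(1+|\Phi|)/n\le\theta$, then

$$
\mathbb E\max_{\varphi\in\Phi}\Big|\frac1n\sum_{i=1}^n\varphi(Z_i)-\mathbb E\varphi\Big|\le C\big(\sqrt{V\theta}+M\theta\big). \tag{5}
$$

**Step 1: dipoles.** Let $w=\frac32\gamma e_1$. The *dipole* with center $z$ and sign $\sigma\in\{\pm1\}$ is the following distribution. Its labels are equally likely, its positive class is uniform on $B_\gamma(z+\sigma w)$, and its negative class is uniform on $B_\gamma(z-\sigma w)$.

A dipole has margin $\gamma$ and lies in $B_{5\gamma/2}(z)$. Hence a mixture of dipoles whose centers are at least $6\gamma$ apart also has margin $\gamma$.

Set $L=4(6C_0)^2$. If $L\sqrt\gamma>1/96$, the claimed bound exceeds $1$ for a suitable $C$, and a single dipole suffices. So assume $L\sqrt\gamma\le1/96$.

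For a measurable set $U$, write $\nu_U(z)=|U\cap B_\gamma(z)|/|B_\gamma|$. For $f\in\mathcal F$ and $t>0$, define

$$
\begin{aligned}
\psi_f(z)&=\tfrac12\big(\nu_U(z+w)-\nu_U(z-w)\big), &U&=\{f\le1\},\\
b_{f,t}(z)&=\tfrac12\big(\nu_S(z+w)+\nu_S(z-w)\big), &S&=\{|f-1|\le t\}.
\end{aligned}
$$

The classifier with distance function $f$ has strategic accuracy $\frac12+\sigma\psi_f(z)$ on the dipole $(z,\sigma)$. The classifier that accepts nothing has accuracy $\frac12$. The functions $\psi_f$ are equicontinuous, so the suprema below are measurable.

We need three facts about the functions $b_{f,t}$.

- **(a)** We have $b_{f,t}\le33dt/\gamma$, and $\mathbb E\,b_{f,t}(z)\le33dt$ for $z$ uniform in $B_1$. The first bound is Prop. 1 with $r=\gamma$. The second follows from Fubini's theorem and Prop. 1 applied to translates of $B_1$.
- **(b)** If $f,f'$ share a cell of Prop. 2 at scale $\rho$, then $|\psi_f-\psi_{f'}|\le b_{f,96\rho^2}$ on $B_1$. This holds because dipoles centered in $B_1$ lie in $B_2$.
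- **(c)** We have $|\psi_f|\le b_{f,t}$ whenever $t\ge5\gamma$. Indeed, if $\psi_f(z)\ne0$, the dipole meets both $\{f\le1\}$ and its complement. Its diameter is $5\gamma$, so $b_{f,t}(z)=1$.

**Step 2: scales.** Let $n=\lceil\frac12(6\gamma)^{-d}\rceil$. Draw centers $z_1,\dots,z_n$ uniformly from $B_1$ and uniform signs $\sigma_1,\dots,\sigma_n$, all independently.

Let $T$ be the largest integer with $4^T\gamma\le1$. For $0\le j\le T$, put

$$
r_j=2^jL\gamma,\qquad t_j=384\,r_j^2,\qquad \mu_j=33\,d\,t_j .
$$

Then $r_j\le1/96$, $t_T\ge5\gamma$ and $\mu_j\le Cd\,4^j\gamma^2$.

Let $\mathcal F_j$ contain one representative from each cell at scale $r_j$. By Prop. 2 and the choice of $L$,

$$
\frac{\ln(1+|\mathcal F_j|)}{n}\le4(6C_0)^dL^{1-d}\,\gamma\,2^{-j(d-1)}\le\gamma\,2^{-j(d-1)}.
$$

Consider any family of functions $\varphi_g(z,\sigma)$, indexed by $g\in\mathcal F_j$, with $|\varphi_g(z,\sigma)|\le b_{g,t_j}(z)$ on $B_1$. By (a), inequality (5) applies with $M=\mu_j/\gamma$ and $V=\mu_j^2/\gamma$. It gives

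$$
\mathbb E\max_{g\in\mathcal F_j}\Big|\frac1n\sum_i\varphi_g(z_i,\sigma_i)-\mathbb E\varphi_g\Big|\le C\mu_j2^{-j(d-1)/2}. \tag{6}
$$

**Step 3: chaining.** Given $f\in\mathcal F$, let $f_0\in\mathcal F_0$ represent its cell. Recursively, let $f_{j+1}\in\mathcal F_{j+1}$ represent the cell of $f_j$. Then

$$
\psi_f=(\psi_f-\psi_{f_0})+\sum_{j=0}^{T-1}(\psi_{f_j}-\psi_{f_{j+1}})+\psi_{f_T}.
$$

By (b), the first term is bounded in absolute value by $b_{f_0,t_0}$. Applying (a) and (6) with $\varphi_g=b_{g,t_0}$ shows that the largest empirical mean of these bounds has expectation at most $C\mu_0$.

The $j$-th term of the sum depends only on $f_j$. By (b), it is bounded in absolute value by $b_{f_j,t_j}$, since $96r_{j+1}^2=t_j$. The last term depends only on $f_T$, and by (c) it is bounded by $b_{f_T,t_T}$. After multiplication by $\sigma$, each of these terms has mean zero, so (6) bounds its empirical mean. Summing gives

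$$
\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_i\psi_f(z_i)\Big|\le R:=Cd\gamma^2\sum_{j=0}^T2^{-j(d-5)/2}. \tag{7}
$$

For $d\ge6$, the sum is bounded by an absolute constant. For $d=5$, it equals $T+1\le C\ln(2/\gamma)$. For $2\le d\le4$, it is at most $C\gamma^{-(5-d)/4}$. So $R$ has the order claimed in the theorem.

**Step 4: enforcing the margin.** Let $G$ be the set of indices $i$ such that no other center lies within $6\gamma$ of $z_i$. Then $\Pr[i\notin G]\le(n-1)(6\gamma)^d\le\frac12$, so $\mathbb E|G|\ge n/2$. Put

$$
W=\sup_{f\in\mathcal F}\Big|\sum_{i\in G}\sigma_i\psi_f(z_i)\Big|.
$$

The set $G$ depends only on the centers. Condition on the centers and on the signs in $G$, and average over the remaining signs. Jensen's inequality and (7) give $\mathbb EW\le nR$.

Hence $\mathbb E[3R|G|-W]>0$, and some outcome satisfies $W<3R|G|$. In particular, $G$ is nonempty for this outcome. The uniform mixture of its dipoles has margin $\gamma$, equally likely labels and a bounded density. Every classifier has strategic accuracy within $3R$ of $\frac12$ on it. ∎

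By Prop. 1, the set $\{f=1\}$ has volume zero. The theorem therefore also holds for accepted sets that are not closed, and under any tie-breaking rule for indifferent users.

### A.4 Proof of Proposition 3

Take equally likely labels. Place the positive class at the origin, and spread the negative class uniformly on the sphere of radius $\gamma$. If $h_\Delta(0)=0$, the error is at least $\frac12$.

Otherwise $h$ accepts a point $a=ru$ with $0\le r\le1$ and $\|u\|=1$. Every unit vector $\xi$ with $\langle\xi,u\rangle\ge\gamma/2$ satisfies

$$
\|\gamma\xi-a\|^2\le\gamma^2(1-r)+r^2\le1 .
$$

So the error is at least $\frac12\Pr[\xi_1\ge t]$, where $t=\gamma/2$ and $\xi$ is a uniform unit vector. For $d=1$, this probability is $\frac12$.

For $d\ge2$, the density of $\xi_1$ at $s\in(-1,1)$ is

$$
\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}(1-s^2)^{(d-3)/2}\ge c\sqrt d\,(1-s^2)^{d/2}.
$$

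Let $\delta=1/(4\sqrt d+4dt)$. On $[t,t+\delta]\subset[0,\frac34]$, the logarithm of $(1-s^2)^{d/2}$ decreases by at most $\frac{16}7d(t+\delta)\delta\le\frac57$. Hence

$$
\Pr[\xi_1\ge t]\ge c\sqrt d\,\delta\,q\ge\frac{c\,q}{1+\gamma\sqrt d}.\qquad∎
$$

### A.5 Proof of Theorem 2

Let $D$ have margin $\gamma$ and positive support $P$. For $u>0$, let $\Pi$ be a Poisson process on $\mathbb R^d$ of intensity $u/|B_2|$, and use the midpoint classifier.

By Obs. 1, a positive user is misclassified only if no anchor lies within distance $2$. This has probability $e^{-u}$. A negative user is misclassified only if some anchor lies within distance $\sqrt{4-\gamma^2}$. This has probability $1-e^{-uq}$. By Fubini's theorem, some fixed $\Pi$ gives

$$
\operatorname{err}_D(h)\le\max\{e^{-u},\,1-e^{-uq}\}.
$$

Write $\Lambda=\ln(1/q)$. The choice $u=\Lambda$ gives the bound $q\max(1,\Lambda)$.

For the other bound, choose $u=\ln2+\Lambda/4$, so that $e^{-u}=\frac12q^{1/4}$. Then

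$$
u\le(1+\Lambda/2)\ln2\le q^{-1/2}\ln2 .
$$

With $s=\sqrt q$, this says $uq\le s\ln2$. Since $2^s\le1+s$ on $[0,1]$,

$$
1-e^{-uq}\le1-2^{-s}\le\frac s{1+s}\le\frac{\sqrt s}2=\tfrac12q^{1/4}.\qquad∎
$$

### A.6 Proof of Corollary 1

Put $\tau=d\beta^2$. Theorem 2 and (1) give $\mathcal E_d(\beta)\le\frac12e^{-\tau/32}$ in every dimension.

For $d\ge6$, Theorem 1 gives $\mathcal E_d(\beta)\ge\frac12-C_1\tau$ for an absolute constant $C_1$. If $C_1\tau\le\frac14$, this is at least $\frac12e^{-4C_1\tau}$. Otherwise $\tau$ is bounded below by an absolute constant, and Prop. 3 with (1) gives

$$
\mathcal E_d(\beta)\ge\frac{c\,e^{-\tau/6}}{1+\sqrt\tau}\ge\tfrac12e^{-C\tau}.
$$

This proves part 1. Part 2 follows from $cq/(1+\sqrt\tau)\le\mathcal E_d(\beta)\le q\max(1,\tau/6)$.

For part 3, every dimension satisfies $\mathcal E_d(\beta)\le\frac12e^{-\beta^2/32}\le\frac12-\beta^2/128$. Theorem 1 with $d=6$ gives the matching lower bound. ∎

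### A.7 Proof of Proposition 4

Since $H\subseteq H^*$, it suffices to approximate the error of a given $h\in H^*$. Suppose $h$ has distance function $f$. Choose a score $\phi$ from the family that is within $\delta$ of $\delta-f$ on $B_{r+1}$. On that ball, $\phi\ge0$ wherever $f=0$, and $\phi<0$ wherever $f>2\delta$.

The two effective classifiers then agree on $B_r$ outside $\{1<f\le1+2\delta\}$. Their probability of disagreement tends to zero as $r\to\infty$ and $\delta\to0$. If $h$ accepts nothing, approximate the constant $-1$ instead. ∎

## Appendix B: Additional results

### B.1 The line

**Claim.** *$\mathcal E_1(\beta)\le\frac12-\beta/12$.*

*Proof.* Tile the line periodically, with a uniform random shift, by open windows of length $\gamma$ alternating with closed gaps of length $2$. Accept the center of every gap. For each window $(v,v+\gamma)$ that meets the positive support, also accept $v+1$.

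All positive users are then accepted. No window meets both supports, so every negative user in a window is rejected. For some shift, these users form at least a fraction $\eta=\gamma/(2+\gamma)\ge\gamma/3$ of the negative class.

Let $p=\Pr[y=1]$. The better of this classifier and the one that accepts nothing has error at most

$$
\min\{p,(1-p)(1-\eta)\}\le\frac{1-\eta}{2-\eta}\le\frac12-\frac\eta4.\qquad∎
$$

### B.2 Anchors on a grid

Let $g\in H^*$ accept the positive support and accept no point at distance less than $\gamma$ from the negative support. Let $\Pi$ be a uniformly shifted cubic grid of side $\ell$, where $d\ell^2/12=4-\gamma^2/2$.

Define $h(a)=1$ if some grid point $p$ nearest to $a$ satisfies $\|a-p\|\le1$ and $g(2a-p)=1$. Apart from ties, evaluating $h$ takes one coordinatewise rounding and one call to $g$.

**Claim.** *The strategic error of $h$, averaged over the shift, is at most $\exp(-d\beta^4/288)$.*

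*Proof.* The accepted set of $h$ is contained in that of the midpoint classifier for $P=g^{-1}(1)$. Also, a grid point $p$ nearest to $x$ is nearest to $(x+p)/2$. So both parts of Obs. 1 still hold.

For fixed $x$, the quantity $\operatorname{dist}(x,\Pi)^2$ is a sum of $d$ independent variables in $[0,12/d]$, and its mean is $4-\gamma^2/2$. An error at $x$ requires a deviation of at least $\gamma^2/2$, in a direction determined by the label. By Hoeffding's inequality, this has probability at most $\exp(-d\gamma^4/288)$. ∎
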